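# An Exact Theory of Kalman Filtering under Data Poisoning: Tail-Dependent Critical Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

A Kalman filter can track an unstable linear system through random packet loss, up to a known critical loss rate. Suppose instead that each reading is silently replaced, with probability $\varepsilon$, by a value that an adversary chooses. For which $\varepsilon$ can any filter keep its mean-square error bounded? We answer this question for every detectable linear system and every noise moment order $q>2$. Bounded error is possible if and only if
$$\big[\varepsilon^{s}(1-\varepsilon)^{1-s}+\varepsilon^{1-s}(1-\varepsilon)^{s}\big]\Lambda^2<1,\qquad s=\max\{1/2,\,2/q\},$$
where $\varepsilon<1/2$ and $\Lambda$ is an explicit growth factor of the system. For large $\Lambda$ the critical rate scales as $\Lambda^{-4}$ when $q\ge4$, and as $\Lambda^{-2q/(q-2)}$ when $q<4$. The same condition characterizes stabilization by output feedback. We also find the cost of a small poison rate, uniformly in time. It has order $\varepsilon^{1-2/q}$ for heavy tails and order $\varepsilon\log(1/\varepsilon)$ for Gaussian noise, where we obtain the exact constant. The small-rate filters truncate at a level that depends on the poison rate, following a mechanism that Halder, Dey and Pehlevan identified in poisoned regression.

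## 1 Introduction

The Kalman filter is linear in the data, so one false reading can move it arbitrarily far. Schick and Mitter (1994) analyzed filtering under a small, known contamination and asked what can be guaranteed when the contamination is large and unknown. Chen, Koehler, Moitra and Yau (2022) gave such guarantees for dynamics whose powers stay bounded. That assumption excludes unstable systems, and even the constant-velocity tracking model. For readings that are merely *lost*, the unstable case has a complete theory (Sinopoli et al., 2004; Park and Sahai, 2011). To our knowledge, the corresponding threshold for readings that are *poisoned* has remained undetermined.

We study the minimax error and its degradation,
$$\mathcal R_T(\varepsilon):=\inf_{\widehat x_T}\ \sup_{\text{noise, adversary}}\mathbb E|\widehat x_T-x_T|^2,\qquad \Delta_T(\varepsilon):=\mathcal R_T(\varepsilon)-\mathcal R_T(0).$$

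Our fractional law (Result 4) draws on the theory of pre-training data poisoning of Halder, Dey and Pehlevan (2026). In their regression model, truncation at level $\tau$ admits a poison cost $(\varepsilon\tau)^2$ when data are ample. The cost is $\varepsilon\tau^2$ when each coordinate receives only $O(1)$ samples. Balancing it against a heavy tail makes $\tau$ depend on $\varepsilon$ and produces fractional exponents. A filter never leaves the second regime: however long it has run, the newest disturbance has been observed only $O(1)$ times. We apply their balance to the cost of a small poison rate.

**Technical contributions:**

1. **An instability barrier.** At or above an explicit poison rate, every filter has unbounded error (Result 1).
2. **A filter that reaches the barrier.** We let the truncation level grow by a factor of about $\varepsilon^{-1/q}$ with each confirming reading (Result 2). This gives the exact critical rate, whose formula changes at $q=4$ (Result 3).
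3. **Scaling laws at small poison rates.** Uniformly in $T$, we show $\Delta_T\asymp\varepsilon^{1-2/q}$ (Result 4). For Gaussian noise we determine $\Delta_T$ up to a factor $1+o(1)$ (Result 5).

## 2 Related Work

**Robust filtering.** Masreliez and Martin (1977) brought Huber's (1964) contamination model to filtering. Clipping the Kalman correction is minimax for a single update with a given prior (Birmiwal and Shen, 1993; Ruckdeschel, 2010). This does not control errors that unstable dynamics amplify over many updates. Chen et al. (2022) compete with an oracle that knows the corrupted times. Their loss differs from ours, and their algorithm is polynomial in the dimension, which ours is not. We remove their stability assumption and find the exact range of tolerable rates.

**Intermittent observations and secure estimation.** Sinopoli et al. (2004) proved that a critical loss probability exists. Mo and Sinopoli (2012) computed it for non-degenerate systems. Park and Sahai (2011) computed it in general through eigenvalue cycles. For one sensor their value is $\Lambda^{-2}$ in our notation, so the quantity $\Lambda$ is theirs. Comparing an error exponent with a growth rate is the principle of anytime capacity (Sahai and Mitter, 2006), where the sensor may encode its messages. Secure estimation (Fawzi, Tabuada and Diggavi, 2014) treats a fixed set of attacked sensors. Here there is no encoder, and every sensor is attacked infinitely often.

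**Poisoned regression and robust tests.** Chen et al. (2021) study randomly located label corruption under arbitrary covariates. Halder et al. (2026) supply the mechanism described above for Result 4. They do not consider filtering, and our proofs do not invoke their theorems. Our tournament is an estimator built from penalized pairwise tests, in the manner of Birgé (2006). Using arithmetic progressions to control a linear recurrence is a known device from work around the Skolem–Mahler–Lech theorem. The factor $2\varepsilon\log(1/\varepsilon)$ is familiar from the normal-mean problem of Bickel (1983). Leave-one-out residuals are a standard outlier diagnostic (de Jong and Penzer, 1998).

## 3 The instability barrier and where it lies

The state $x_t\in\mathbb R^d$ and the clean readings of $N$ sensors obey
$$x_0=0,\qquad x_t=Ax_{t-1}+w_t,\qquad y^\circ_{t,i}=C_ix_t+v_{t,i}\quad(t\ge1,\ 1\le i\le N).$$
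The matrices are known and the $C_i$ are not all zero. We assume detectability: no eigenvector of $A$ with eigenvalue of modulus at least $1$ is annihilated by every $C_i$.

**Noise.** The noise vectors are centered and mutually uncorrelated, with known covariances $Q\succ0$ for $w_t$ and $R_i\succ0$ for $v_{t,i}$. For $2<q<\infty$, the supremum in $\mathcal R_T$ runs over all such noises with $L^q$ norms at most $K$. Here $K$ is any fixed number above a constant depending on $q$, $Q$ and the $R_i$. The case $q=\infty$ denotes independent Gaussian noise. In every case $\mathcal R_T(0)=\operatorname{tr}P_T$, where $P_T$ is the Kalman error covariance.

**Poison.** Each reading $a=(t,i)$ is poisoned with probability $\varepsilon\in(0,1/2)$. These coins are independent of each other and of the noise. The filter sees $y_a=y_a^\circ$ for a clean reading and an arbitrary value otherwise, for all $t\le T$. It does not see the coins. The adversary may randomize and may see all noises and coins.

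Constants $c,C>0$ never depend on $T$, the noise law or the adversary. They depend on $\varepsilon$ only in Result 1 and its proof.

Choose $m\ge1$ so that every root of unity which is a ratio of nonzero eigenvalues of $A$ has $m$-th power $1$. For a complex eigenvector $A^m\varphi=\mu\varphi$ with $|\mu|\ge1$, count the readings that see it in one period:
$$n(\varphi):=\#\{(k,i):0\le k<m,\ C_iA^k\varphi\ne0\}.$$
Detectability gives $n(\varphi)\ge1$. The **growth per informative reading** is
$$\Lambda:=\max_{(\mu,\varphi)}|\mu|^{1/n(\varphi)},$$
with $\Lambda=1$ if there is no such eigenvector. Finally, put
$$\chi_s(\varepsilon):=\varepsilon^{s}(1-\varepsilon)^{1-s}+\varepsilon^{1-s}(1-\varepsilon)^{s},\qquad s_q:=\max\{1/2,2/q\},\qquad \gamma:=\log\frac{1-\varepsilon}{\varepsilon}.$$

**Result 1 (Instability barrier).** *If $\chi_{s_q}(\varepsilon)\Lambda^2=1$, then $\mathcal R_T(\varepsilon)\ge c\sqrt T$ for all large $T$. If $\chi_{s_q}(\varepsilon)\Lambda^2>1$, then $\mathcal R_T(\varepsilon)\ge e^{cT}$ for all large $T$. The second bound persists when the supremum is restricted to i.i.d. noise and causal adversaries.*

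The proof is in Appendix A. The adversary maintains a second trajectory and reports it whenever a reading is poisoned. The two trajectories separate faster than the evidence between them accumulates.

## 4 An adaptive-truncation filter and the critical poison rate

### 4.1 Filtering as regression with weakly observed coordinates

Let $\Pi$ be the spectral projection of $A$ onto the real invariant subspace $\mathcal U$ belonging to eigenvalues of modulus at least $1$. The stable part $(I-\Pi)x_t$ has bounded moments, so we only need to estimate $z_T:=\Pi x_T$. If $\mathcal U=\{0\}$ we take $\widehat z_T=0$.

Fix $\Lambda'>\Lambda$ and $\eta>0$ with $\Lambda e^{\eta m}<\Lambda'$. The map $F:=e^{-\eta}(A|_{\mathcal U})^{-1}$ has spectral radius below $1$. For a reading $a=(t,i)$ with lag $j(a):=T-t$, define
$$Y_a:=e^{-\eta j(a)}y_a,\qquad H_a:=C_iF^{j(a)}.$$
Clean readings satisfy $Y_a=H_az_T+\xi_a$, with noise terms $\xi_a$ that decay exponentially in the lag (Appendix B.2). The readings that can detect a displacement $u\in\mathcal U$ are
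$$S(u):=\{a:\|H_au\|_\infty>2\}.$$

### 4.2 A tournament over truncation levels

Call $\ell\in\{1,2,4,\dots\}$ a *level*. Give it the weight $\omega(\ell)=\ell^q$, or $\omega(\ell)=\exp(c_*\ell^2)$ with $c_*$ small if $q=\infty$. Let $\ell_{\max}$ be the first level that is at least $\max_a\|Y_a\|_\infty$.

1. **Candidates.** A candidate is a pair $(z,\ell)$ with $z\in\mathcal U$, $\ell\le\ell_{\max}$ and $\|F^Tz\|_\infty\le\ell$. We require $z$ to be the unique solution of some $\dim\mathcal U$ scalar equations of the forms $(F^Tz)_k=\pm\ell$ and $(Y_a-H_az)_k=\pm\ell$. Reading $a$ *supports* $(z,\ell)$ if $\|Y_a-H_az\|_\infty\le\ell$.
2. **Comparisons.** For candidates $(z,\ell)$ and $(z',\ell')$, let $V$ and $V'$ count their supporters in $S\big((z-z')/\max(\ell,\ell')\big)$. The second *beats* the first if
$$e^{\gamma V'}/\omega(\ell')\ \ge\ e^{\gamma V}/\omega(\ell).$$
3. **Output.** The radius of $(z,\ell)$ is the largest $|z-z'|$ over candidates that beat it. Output the point $\widehat z_T$ of a candidate with least radius.

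For finite $q$, a lead of $n$ votes lets level $\ell$ beat level $1$ exactly when $\ell\le((1-\varepsilon)/\varepsilon)^{n/q}$. One reading can therefore justify a jump of size about $\varepsilon^{-1/q}$, and larger jumps need confirmation.

**Result 2 (Adaptive-truncation bound).** *There is a random variable $D$, not depending on the adversary, with $|\widehat z_T-z_T|\le CD$. For every $s\in[0,1]$ and every function $f\ge0$,*
$$\mathbb Ef(D)\le C\sum_{L\in\{1,2,4,\dots\}}\ \sum_{n\ge0}(n+1)^d\,\chi_s(\varepsilon)^n\,\omega(L)^{-s}\,f(L\Lambda'^{\,n}).\tag{1}$$
*The constant does not depend on $s$ or $f$.*

See Appendix B for the proof.

### 4.3 The critical rate and its two regimes

**Result 3 (Critical poison rate).** *For $2<q\le\infty$ and $0<\varepsilon<1/2$,*
$$\sup_T\mathcal R_T(\varepsilon)<\infty\quad\Longleftrightarrow\quad\chi_{s_q}(\varepsilon)\Lambda^2<1\quad\Longleftrightarrow\quad\varepsilon<\varepsilon_c,$$
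*where $\varepsilon_c\in(0,1/2]$ solves $\chi_{s_q}(\varepsilon_c)=\Lambda^{-2}$.*

**(i) Light tails** *($q\ge4$, including Gaussian noise):* $\ \varepsilon_c=\frac12\big(1-\sqrt{1-\Lambda^{-4}}\big)$.

**(ii) Heavy tails** *($2<q<4$):* $\ \varepsilon_c\sim\Lambda^{-2q/(q-2)}$ *as* $\Lambda\to\infty$.

This follows from Results 1 and 2 (Appendix B.3). For stability, poisoning at rate $\varepsilon$ thus acts exactly like packet loss at rate $\chi_{s_q}(\varepsilon)$.

The two regimes have an intuitive explanation. A jump of size $h$ that has been seen by $n$ readings creates a squared gap $h^2\Lambda^{2n}$. Chernoff's bound puts the chance of misjudging it at $h^{-qs}\chi_s^n$, and the best exponent for the votes alone is $s=1/2$.

- **Light tails.** At $s=1/2$ the factor $h^{2-q/2}$ is bounded. The worst attack uses an ordinary disturbance and produces a tied vote.
- **Heavy tails.** That factor now grows with $h$, which forces $s=2/q$. The worst attack imitates or conceals a rare large jump.

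The following examples have one sensor.

| System | $\Lambda$ | Critical loss rate | $\varepsilon_c$, Gaussian noise |
|---|---|---|---|
| Constant velocity, position observed | $1$ | $1$ | $1/2$ |
| $A=2$, $C_1=1$ | $2$ | $1/4$ | $\approx0.0159$ |
| $A=\operatorname{diag}(2,-2)$, $C_1=(1\ \ 1)$ | $4$ | $1/16$ | $\approx0.00098$ |

Replacing each sensor by $r$ independently poisoned copies changes $\Lambda$ to $\Lambda^{1/r}$. The ample-data limit $r\to\infty$ therefore restores the classical breakdown point $1/2$.

**Corollary (Feedback control).** *Add an input $Bu_{t-1}$ to the dynamics, with $(A,B)$ stabilizable. Some output-feedback controller keeps the state bounded in mean square, uniformly over noises and adversaries, if and only if $\varepsilon<\varepsilon_c$.*

*Proof.* The controlled state is $x_t+x_t^u$, where the controller knows the response $x^u_t$ to its own inputs. Subtracting $C_ix_t^u$ from the readings converts either problem into the other, adversaries included. If $\varepsilon<\varepsilon_c$, take $u_t=-L(\widehat z_t+x_t^u)$ with $A-BL$ stable. The closed loop is then a stable recursion with input bounded in $L^2$. Conversely, a stabilizing controller makes $-x_t^u$ an estimator of $x_t$ with bounded error. ∎

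## 5 How the scaling law arises at small poison rates

Write the Kalman estimate as $\mathcal K_T(y)=\sum_aG_ay_a$. To approach its accuracy, we use the tournament only to center a truncation. For $a=(t,i)$, let $\widetilde y_a$ be the projection of $y_a$ onto the Euclidean ball of radius $\tau$ about $C_i\widehat z_t$. We then output $\mathcal K_T(\widetilde y)$. Poison costs $\varepsilon\tau^2$ and the clipped tail costs $\tau^{2-q}$. The two balance at $\tau=\varepsilon^{-1/q}$.

**Result 4 (Fractional law).** *Let $2<q<\infty$. For all sufficiently small $\varepsilon$ and all $T\ge1$,*
$$c\,\varepsilon^{1-2/q}\le\Delta_T(\varepsilon)\le C\,\varepsilon^{1-2/q}.$$

For Gaussian noise, one further test gives the optimal constant. Let $P_T^{(-a)}$ be the Kalman error covariance when reading $a$ is deleted, and put $\lambda_a:=\|P_T^{(-a)}-P_T\|_{\rm op}$.

**Result 5 (Exact Gaussian law).** *Let $q=\infty$. As $\varepsilon\downarrow0$, uniformly in $T\ge1$,*
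$$\Delta_T(\varepsilon)=(2+o(1))\,\varepsilon\log(1/\varepsilon)\sum_a\lambda_a,\qquad\text{and}\qquad c\le\sum_a\lambda_a\le C.$$

Both results are proved in Appendix C. Neither assumes that $A$ is stable.

## 6 Conclusion and limitations

We determined exactly when a linear system can be tracked or stabilized from randomly poisoned readings, including at the critical rate (Result 3). We also found the leading cost of a small poison rate (Results 4 and 5).

The tournament has $O(T^d(1+\log\ell_{\max}))$ candidates. It is polynomial for a fixed system, but we do not know whether the threshold can be reached in time polynomial in $d$. The unspecified constants depend on the system and may be large. The lower bound at $\varepsilon=\varepsilon_c$ uses an adversary who sees future coins. The lower bound in Result 4 uses noise that is uncorrelated but dependent. Correlated poisoning times and unknown dynamics remain open.

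## Appendix A. Proof of Result 1

For a set $S$ of readings, let $\sigma(S)$ be the number of poisoned readings in $S$ minus the number of clean ones.

Write $s=s_q$ and $\chi=\chi_s(\varepsilon)<1$. The hypothesis forces $\Lambda>1$. Fix $(\mu,\varphi)$ attaining $\Lambda$.

**Step 1: two trajectories.** For even $k\ge2$ with $mk\le T$, put $t_k=T-mk+1$, $n=k\,n(\varphi)$ and
$$S_k=\{(t,i):t_k\le t\le T,\ C_iA^{t-t_k}\varphi\ne0\}.$$
Whether $C_iA^l\varphi$ vanishes depends only on $l$ modulo $m$, so $|S_k|=n$. One of $\operatorname{Re}\varphi$ and $\operatorname{Im}\varphi$, call it $u_k$, satisfies
$$|A^{mk-1}u_k|\ge c|\mu|^k=c\Lambda^n.$$
Adding $hu_k$ to $w_{t_k}$ therefore moves $x_T$ by at least $ch\Lambda^n$. It changes no reading outside $S_k$.

**Step 2: the vote count.** Define
$$\pi=\varepsilon^{1-s}(1-\varepsilon)^s/\chi\in[\tfrac12,1),\qquad b_k=2\lceil\pi n\rceil-n,\qquad h_k=e^{s\gamma b_k/2}.$$
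If $q\ge4$, then $b_k=0$ and $h_k=1$. If $q<4$, then $h_k^q=e^{\gamma b_k}$.

Reweighting the coins by $e^{s\gamma\sigma(S_k)}/\chi^n$ changes the poison probability on $S_k$ to $\pi$. By Stirling's formula,
$$p_k:=\mathbb P(\sigma(S_k)=b_k)=\chi^nh_k^{-2}\,\mathbb P\big(\mathrm{Bin}(n,\pi)=\lceil\pi n\rceil\big)\asymp\chi^nh_k^{-2}k^{-1/2}.\tag{2}$$
Since $b_k=(2\pi-1)n+O(1)$, we have $p_k\asymp\varrho^kk^{-1/2}$ for some $\varrho<1$. Complementing a coin pattern with $\sigma(S_k)=b_k$ multiplies its probability by $e^{\gamma b_k}$.

**Step 3: the noise.** Take all noises independent, and Gaussian unless specified below. We attach to $w_{t_k}$ a label $I_k\in\{0,1,*\}$ with
$$\mathbb P(I_k=0)=c_0,\qquad \mathbb P(I_k=1)=c_0e^{-\gamma b_k}.$$
For labels $0$ and $1$ we require $w_{t_k}=g_k+I_kh_ku_k$, where $g_k$ has the same law under both labels. This is possible for a small $c_0$ independent of $k$:

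- If $q\ge4$, the law $N(0,Q)$ dominates $c_0$ times the sum of the uniform law on the unit ball and its translate by $u_k$. The noise remains Gaussian.
- If $q<4$, let $w_{t_k}=g_k+J_k$. Here $J_k=\pm h_ku_k$ with probability $c_0h_k^{-q}$ each, and $J_k=0$ otherwise. The vector $g_k$ is an independent Gaussian with covariance $Q-\operatorname{Cov}J_k\succ0$. The $q$-th moments are uniformly bounded. Label $1$ marks $J_k=h_ku_k$, and label $0$ marks a randomly chosen part of $\{J_k=0\}$.

Let
$$\mathcal A_k=\{I_k=0,\ \sigma(S_k)=b_k\}\cup\{I_k=1,\ \sigma(S_k)=-b_k\}.$$
Let $\Phi_k$ swap the label $I_k$ and complement the coins on $S_k$, keeping $g_k$ and all other randomness fixed. By Step 2, $\Phi_k$ is a measure-preserving involution of $\mathcal A_k$, and $\mathbb P(\mathcal A_k)=2c_0p_k$.

**Step 4: the attack.** In *attack $k$*, each poisoned reading in $S_k$ shows the value it would have under the opposite label. All other readings are left intact. Under this attack, an outcome in $\mathcal A_k$ and its image under $\Phi_k$ give identical data. Their states at time $T$ differ by at least $ch_k\Lambda^n$. Thus every estimator satisfies, for every $\Phi_k$-invariant $\mathcal A'\subset\mathcal A_k$ on which attack $k$ is used,
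$$\mathbb E\big[|\widehat x_T-x_T|^2;\mathcal A'\big]\ge c\,h_k^2\Lambda^{2n}\,\mathbb P(\mathcal A').\tag{3}$$

Suppose $\chi\Lambda^2>1$. Use only the largest admissible $k$, give every $w_t$ the law of $w_{t_k}$, and run attack $k$ whenever $I_k\ne*$. This adversary is causal. Equations (2) and (3) give $\mathcal R_T\ge c(\chi\Lambda^2)^nk^{-1/2}$, which is exponential in $T$.

Suppose $\chi\Lambda^2=1$. Restrict $k$ to multiples of a large even $k_0$, and run the attack of the largest $k$ for which $\mathcal A_k$ occurs. Let $\mathcal O_k=\mathcal A_k\cap\bigcup_{k'>k}\mathcal A_{k'}$. The geometric decay of $p_k$ gives $\mathbb P(\mathcal O_k)\le\mathbb P(\mathcal A_k)/4$ for large $k_0$. The sets
$$\mathcal A_k'=\mathcal A_k\setminus(\mathcal O_k\cup\Phi_k\mathcal O_k)$$
are disjoint and $\Phi_k$-invariant, and $\mathbb P(\mathcal A'_k)\ge c_0p_k$. Summing (3) gives $\mathcal R_T\ge c\sum_kk^{-1/2}\ge c\sqrt T$. ∎

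## Appendix B. Proofs for the adaptive-truncation filter

### B.1 Large displacements are seen by many readings

Let $\mathcal S=\{S(u):u\in\mathcal U,\ \|F^Tu\|_\infty\le2\}$.

**Lemma 1.** *If $u\in\mathcal U$ and $\|F^Tu\|_\infty\le2$, then $|u|\le C\Lambda'^{\,|S(u)|}$. Moreover, $\mathcal S$ contains at most $C(n+1)^d$ sets of size $n$.*

We use Szemerédi's (1975) theorem in the following form. For each $\theta>0$ and $d$ there is $L_0$ such that any $\theta L_0$ or more integers among $L_0$ consecutive ones contain a $d$-term arithmetic progression.

*Proof.* The powers of $F$ decay exponentially, so only $O(1)$ pairs $(j,i)$ with $j\ge T$ satisfy $\|C_iF^ju\|_\infty>2$. For the first claim we may therefore let $S(u)$ range over all lags $j\ge0$. We may also assume that $|u|$ is large.

Work in the complexification of $\mathcal U$ and put $\Psi=F^m$. For each *class* $\alpha=(k,i)$ with $0\le k<m$, define the $\Psi$-invariant subspace
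$$\mathcal N_\alpha=\{x:C_iF^k\Psi^lx=0\text{ for all }l\ge0\}.$$

*Observability along progressions.* By the choice of $m$, the map $z\mapsto z^p$ is injective on the spectrum of $\Psi$ for each $p\ge1$. Since $\Psi$ is invertible, functional calculus expresses $\Psi$ as a polynomial in $\Psi^p$. By Cayley–Hamilton, the map $x\mapsto(C_iF^k\Psi^{pr}x)_{0\le r<d}$ then has kernel $\mathcal N_\alpha$. Fix a small $\theta$ and its $L_0$. There is a constant $C_\theta$ such that, for all $p\le L_0$,
$$\max_{0\le r<d}\|C_iF^k\Psi^{pr}x\|_\infty\le2\quad\Longrightarrow\quad\operatorname{dist}(x,\mathcal N_\alpha)\le C_\theta.\tag{4}$$

*Many classes are active.* Let $\mathcal V_\mu$ be a generalized eigenspace of $A^m$ with $|\mu|\ge1$. Let $n_\mu$ be the least $n(\varphi)$ over its eigenvectors. By periodicity, an eigenvector $\varphi$ lies outside exactly $n(\varphi)$ of the spaces $\mathcal N_\alpha$.

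For nonzero $x\in\mathcal V_\mu$, intersect $\mathcal V_\mu$ with all the $\mathcal N_\alpha$ that contain $x$. The result is a nonzero invariant subspace, so it contains an eigenvector. Hence $x$ lies outside at least $n_\mu$ of the $\mathcal N_\alpha$. By compactness, at least $n_\mu$ classes satisfy $\operatorname{dist}(x,\mathcal N_\alpha)\ge c|x|$.

Choose $\mu$ so that the spectral component $u_\mu$ has $|u_\mu|\ge c|u|$, and set
$$L=\left\lfloor\frac{(1-\theta)\log|u|}{\log|\mu|+\eta m}\right\rfloor.$$
For $0\le l<L$ we have $|\Psi^lu_\mu|\ge c|u|^\theta(1+L)^{-d}$, which tends to infinity with $|u|$. The spectral projection preserves each $\mathcal N_\alpha$, so
$$\operatorname{dist}(\Psi^lu,\mathcal N_\alpha)\ge c\operatorname{dist}(\Psi^lu_\mu,\mathcal N_\alpha).$$
Call $(l,\alpha)$ *active* if $\operatorname{dist}(\Psi^lu,\mathcal N_\alpha)>C_\theta$. For large $|u|$, at least $n_\mu L$ pairs with $l<L$ are active.

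*Most active pairs see $u$.* The pair $(l,(k,i))$ corresponds to sensor $i$ at lag $k+ml$. Fix a class and a block of $L_0$ consecutive values of $l$. Fewer than $\theta L_0$ of these values are active with their reading outside $S(u)$. Otherwise they contain a $d$-term progression, and (4) fails at its first term. Summing over blocks and over the $mN$ classes gives
$$|S(u)|\ge n_\mu L-\theta mN(L+L_0)\ge(1-\theta mN)(1-\theta)\frac{\log|u|}{\log(\Lambda e^{\eta m})}-C.$$
Here we used $|\mu|\le\Lambda^{n_\mu}$ and $n_\mu\ge1$. Since $\Lambda e^{\eta m}<\Lambda'$, a small $\theta$ proves the first claim.

If $|S(u)|=n$, then $|u|\le C\Lambda'^{\,n}$, so all lags in $S(u)$ are at most $C(n+1)$. The set is thus determined by the position of $u$ relative to $O(n+1)$ fixed hyperplanes. In dimension at most $d$ there are $O((n+1)^d)$ such positions. ∎

### B.2 Proof of Result 2

**The noise level.** For $a=(t,i)$ with lag $j$, running the dynamics backwards gives
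$$\xi_a:=e^{-\eta j}y^\circ_a-H_az_T=e^{-\eta j}\Big(v_a+C_i(I-\Pi)x_t-C_i\sum_{l=1}^jA^{-l}\Pi w_{t+l}\Big),$$
where inverses act on $\mathcal U$. Similarly, $F^Tz_T=e^{-\eta T}\sum_{l=1}^TA^{-l}\Pi w_l$.

Let $M$ be the first level that bounds $\|F^Tz_T\|_\infty$ and every $\|\xi_a\|_\infty$. The norms $\|A^{-l}\Pi\|$ grow at most polynomially. So the $L^q$ norms of these vectors have a sum bounded uniformly in $T$, and the same holds for their sub-Gaussian norms if $q=\infty$. Therefore
$$\mathbb E\,\omega(M)\le C,\tag{5}$$
provided $c_*$ is small. Note that $M$ is independent of the coins.

**A deterministic bound.** Define
$$D=\max\Big\{\max(\ell,M)\,\Lambda'^{\,|S|}:\ \ell\text{ a level},\ S\in\mathcal S,\ e^{\gamma\sigma(S)}\omega(M)\ge\omega(\ell)\Big\}.$$
The set is finite, and $(\ell,S)=(M,\emptyset)$ shows that it is nonempty.

Put $M^*=\min(M,\ell_{\max})$. Consider the points $z\in\mathcal U$ with $\|F^Tz\|_\infty\le M^*$ and $\|Y_a-H_az\|_\infty\le M^*$ for every clean $a$. They form a bounded polytope. It contains $z_T$ if $M^*=M$, and it contains $0$ otherwise. A vertex $z^*$ gives a candidate $(z^*,M^*)$ supported by all clean readings.

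The set $S((z^*-z_T)/M)$ contains no clean reading, so its $\sigma$ is nonnegative. Taking $\ell=M$ in the definition of $D$ and using Lemma 1 gives $|z^*-z_T|\le CD$.

Suppose $(z',\ell')$ beats $(z^*,M^*)$ on their comparison set $S$. No reading in $S$ supports both, so the vote lead of $(z',\ell')$ is at most $\sigma(S)$. Thus $e^{\gamma\sigma(S)}\omega(M)\ge\omega(\ell')$, and Lemma 1 gives $|z'-z^*|\le CD$.

The radius of $(z^*,M^*)$ is therefore at most $CD$, and so is the radius of the selected candidate. One of these two candidates beats the other. Hence $|\widehat z_T-z^*|\le CD$, and so $|\widehat z_T-z_T|\le CD$.

**The law of $D$.** Let $\mathcal E_{L,n}$ be the event that some pair in the definition of $D$ has $\max(\ell,M)=L$ and $|S|=n$. For a fixed $S$ of size $n$,
$$\mathbb Ee^{s\gamma\sigma(S)}=\mathbb Ee^{(1-s)\gamma\sigma(S)}=\chi_s(\varepsilon)^n.$$
Condition on $M$, and bound the probability that $S$ occurs in such a pair.

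- If $M<L$, then $\ell=L$. Markov's inequality with exponent $s$ gives $\chi_s^n(\omega(M)/\omega(L))^s$.
- If $M=L$, then $e^{\gamma\sigma(S)}\ge1/\omega(L)$. Markov's inequality with exponent $1-s$ gives $\chi_s^n\omega(L)^{1-s}$.

Both bounds are at most $\chi_s^n\omega(M)\omega(L)^{-s}$. A union bound using Lemma 1, followed by (5), gives
$$\mathbb P(\mathcal E_{L,n})\le C(n+1)^d\chi_s^n\,\omega(L)^{-s}.$$
Since $f(D)\le\sum_{L,n}f(L\Lambda'^{\,n})\mathbf 1_{\mathcal E_{L,n}}$, this proves (1). ∎

### B.3 Proof of Result 3

Necessity is Result 1. Suppose $\chi_{s_q}(\varepsilon)\Lambda^2<1$. By continuity, choose $s\in(s_q,1)$ and $\Lambda'>\Lambda$ with $\chi_s(\varepsilon)\Lambda'^2<1$. Take $f(x)=x^2$ in (1). The sum over $n$ converges, and the sum over $L$ converges because $qs>2$. So $\widehat z_T$ estimates $x_T$ with bounded mean-square error.

The function $\chi_{s_q}$ is strictly concave in $\varepsilon$ and symmetric about $1/2$. It therefore increases from $0$ to $1$ on $[0,1/2]$, and $\varepsilon_c$ is well defined. For $q\ge4$ it equals $2\sqrt{\varepsilon(1-\varepsilon)}$, which gives (i). For $q<4$ it is asymptotic to $\varepsilon^{1-2/q}$ at zero, which gives (ii). ∎

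## Appendix C. Proofs of the scaling laws

### C.1 Kalman filter estimates and the truncation error

We use the classical stability theorem (Anderson and Moore, 1979, Chapter 4). Under detectability and $Q,R_i\succ0$, the matrices $P_T$ are bounded and the filter recursion is exponentially stable. Thus $\|G_a\|\le Ce^{-cj(a)}$. The error $e:=\mathcal K_T(y^\circ)-x_T$ is an exponentially weighted sum of noises. It has bounded $L^q$ norm, or is Gaussian with bounded variance if $q=\infty$.

Let $\Omega$ be the inverse covariance of the vector $y^\circ$ of all clean readings. The following facts concern only covariances, so we may verify them for Gaussian noise.

**(a)** $\|\Omega_{ab}\|\le Ce^{-c|j(a)-j(b)|}$. Indeed, $y^\top\Omega y$ is the sum of the squared normalized innovations. Each innovation has exponentially decaying coefficients and covariance at least $cI$.

**(b)** $cI\preceq\Omega_{aa}\preceq CI$, and $\|\Omega_{aa}^{-1/2}\Omega_{ab}\Omega_{bb}^{-1/2}\|\le1-c$ for $a\ne b$. The principal submatrix of $\Omega$ on $\{a,b\}$ is the inverse conditional covariance of these two readings given the rest. That covariance is bounded. To see this, predict the earlier reading by its one-step Kalman prediction, and substitute that prediction for it when predicting the other. Both errors have bounded variance. So the submatrix lies between $cI$ and $CI$, which gives both claims.

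**(c)** $\lambda_a=\|G_a\Omega_{aa}^{-1/2}\|^2$. The conditional covariance of reading $a$ given the others is $\Omega_{aa}^{-1}$, so $P_T^{(-a)}-P_T=G_a\Omega_{aa}^{-1}G_a^\top$. Hence $\lambda_a\le Ce^{-cj(a)}$. For $a=(T,i)$ with $C_i\ne0$ we also have $\lambda_a\ge c$, because
$$G_a=P_TC_i^\top R_i^{-1},\qquad P_T\succeq\Big(Q^{-1}+\sum_kC_k^\top R_k^{-1}C_k\Big)^{-1}.$$
This proves $c\le\sum_a\lambda_a\le C$.

For each $a$, fix a vector $u_a$ supported on block $a$ with $u_a^\top\Omega u_a=1$ and $|\mathcal K_T(u_a)|^2=\lambda_a$.

Run the tournament with $\Lambda'=2\Lambda$. Take $\tau=\varepsilon^{-1/q}$ if $q<\infty$, and $\tau=C_*\sqrt{\log(1/\varepsilon)}$ with $C_*$ large if $q=\infty$. For $a=(t,i)$ put $\zeta_a=|y_a^\circ-C_i\widehat z_t|$ and $\delta_a=\widetilde y_a-y_a^\circ$. Then
$$|\delta_a|\le2\tau\,\mathbf 1\{a\text{ poisoned}\}+(\zeta_a-\tau)_+.\tag{6}$$

**Lemma 2.** *For small $\varepsilon$ and all $r\ge1$,*
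$$\mathbb P(\zeta_a>\tau r)\le\begin{cases}C\varepsilon\, r^{-(q+2)/2},&q<\infty,\\ C\varepsilon^2r^{-10},&q=\infty.\end{cases}$$

*Proof.* We have $\zeta_a\le CD+C|(I-\Pi)x_t|+|v_a|$, with $D$ taken at time $t$. The last two terms satisfy the claim by Markov's inequality or by Gaussian tails.

For $q<\infty$, take $s=1-b_0/\log(1/\varepsilon)$. Then $\chi_s\le e^{-b_0}+\varepsilon e^{b_0}$. For a large fixed $b_0$ and small $\varepsilon$, we get $\chi_s\Lambda'^{\,q}\le1/2$ and $qs\ge(q+2)/2$. By (1),
$$\mathbb P(D>x)\le C\sum_n(n+1)^d\chi_s^n\,(x\Lambda'^{-n})^{-qs}\le Cx^{-qs}.$$
The claim follows because $\tau^{-qs}=e^{b_0}\varepsilon$.

For $q=\infty$, take $s=1/2$, so that $\chi_s\le2\sqrt\varepsilon$. In (1) with $f=\mathbf 1_{(x,\infty)}$, the terms with $n\le3$ sum to at most $Ce^{-cx^2}$. For $n\ge4$ use $f(y)\le(y/x)^{10}$, which bounds the remaining terms by $C\varepsilon^2x^{-10}$. A large $C_*$ completes the proof. ∎

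### C.2 Proof of Result 4

**Upper bound.** By (6) and Lemma 2, $\|\delta_a\|_{L^p}\le C\tau\varepsilon^{1/p}$ for $1\le p\le2$. The same bound holds for $U=\sum_aG_a\delta_a$. The error of $\mathcal K_T(\widetilde y)$ is $e+U$. By Hölder's inequality,
$$\mathbb E|e+U|^2-\operatorname{tr}P_T\le\|U\|_{L^2}^2+2\|e\|_{L^q}\|U\|_{L^{q/(q-1)}}\le C\big(\varepsilon\tau^2+\tau\varepsilon^{1-1/q}\big)=2C\varepsilon^{1-2/q}.$$

**Lower bound.** Fix $a=(T,i)$ with $C_i\ne0$. Start with the Gaussian vector $\Xi$ of all noises and put $Z=u_a^\top\Omega y^\circ\sim N(0,1)$. Write $\Xi=gZ+\Xi^\perp$, where $g=\operatorname{Cov}(\Xi,Z)$. Then $y^\circ=u_aZ+y^\perp$. The vectors $y^\perp$ and $e$ are independent functions of $\Xi^\perp$.

Replace $Z$ by an independent symmetric variable $Z'$ with
$$\mathbb P(Z'=0)=\tfrac12,\qquad\mathbb P(Z'=\tau)=\mathbb P(Z'=-\tau)=\varepsilon/2.$$
Place the remaining mass at $\pm c_\varepsilon$, with $c_\varepsilon\le2$ chosen to give variance $1$. Then $\mathbb E|Z'|^q\le1+2^q$. Each coordinate of $g$ is bounded by the standard deviation of the corresponding noise coordinate. So the new noise has the required covariances and moments.

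Let the adversary add $\tau u_a$ when $a$ is poisoned, and do nothing else. The error $e$ is centered and independent of $y^\circ$ and the coins. Every estimator therefore satisfies
$$\mathbb E|\widehat x_T-x_T|^2=\operatorname{tr}P_T+\mathbb E|\widehat x_T-\mathcal K_T(y^\circ)|^2.\tag{7}$$
Given $y^\perp$, the events $\{Z'=\tau,\ a\text{ clean}\}$ and $\{Z'=0,\ a\text{ poisoned}\}$ produce the same data. Each has probability at least $\varepsilon/4$, and their values of $\mathcal K_T(y^\circ)$ are $\tau\sqrt{\lambda_a}$ apart. The last term of (7) is thus at least $\varepsilon\tau^2\lambda_a/8\ge c\varepsilon^{1-2/q}$. ∎

### C.3 Proof of Result 5

Fix $\beta\in(0,1)$ and put $J=\lceil\log^2(1/\varepsilon)\rceil$. Let $W$ and $W'$ be the sets of readings with lag below $J$ and below $2J$. All estimates below are uniform in $T$.

**Lower bound.** Put $\kappa^2=(2-\beta)\log(1/\varepsilon)$. The adversary adds $\kappa u_a$ for each poisoned $a\in W$, so (7) holds. Let $p$ be the density of $y^\circ$.

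Keep only the events on which at most one reading of $W$ is poisoned. Split the event with none into $|W|$ equal parts, and pair one part with each $a\in W$. At an observed value $y$, the two members of the pair have weights
$$w_0=\frac{(1-\varepsilon)^{|W|}}{|W|}\,p(y),\qquad w_1=\varepsilon(1-\varepsilon)^{|W|-1}p(y-\kappa u_a).$$
Their targets $\mathcal K_T(y)$ and $\mathcal K_T(y-\kappa u_a)$ are $\kappa\sqrt{\lambda_a}$ apart. The weighted squared error of any estimate is therefore at least $w_1\kappa^2\lambda_a/(1+w_1/w_0)$.

Consider the set where $u_a^\top\Omega(y-\kappa u_a)\le\sqrt\kappa$. It has mass $1-o(1)$ under $p(\cdot-\kappa u_a)$, and on it
$$w_1/w_0\le2|W|\,\varepsilon\exp(\kappa^2/2+\kappa^{3/2})=o(1).$$
Integrating and summing over $a\in W$ gives $\Delta_T\ge(1-o(1))\varepsilon\kappa^2\sum_a\lambda_a$. The terms outside $W$ are negligible by (c).

**The filter.** Now put $\kappa^2=(2+\beta)\log(1/\varepsilon)$. Define the leave-one-out residuals $\rho_a(y)=\Omega_{aa}^{-1/2}(\Omega y)_a$. Each $\rho_a(y^\circ)$ is a standard Gaussian vector. Let $\widehat a$ maximize $|\rho_a(\widetilde y)|$ over $W$, and raise an *alarm* if the maximum exceeds $\kappa$. Output
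$$\widehat x_T=\mathcal K_T(\widetilde y)-\mathbf 1\{\text{alarm}\}\,G_{\widehat a}\Omega_{\widehat a\widehat a}^{-1/2}\rho_{\widehat a}(\widetilde y).$$

**Upper bound.** Define
$$U=\widehat x_T-\mathcal K_T(y^\circ),\qquad\nu=\max_{a\in W}|\rho_a(y^\circ)|,\qquad\Gamma=\sum_ae^{-cj(a)}|\delta_a|.$$
We must bound $\mathbb E(|U|^2+2|e||U|)$. By (a) and (b), $\|G_a\|\,|\rho_a(\delta)|\le C\Gamma$ for every $a$. Hence $|U|\le C(\Gamma+\nu)$ always. Moreover $|U|\le C\Gamma$ if there is no alarm or if $\nu\le\kappa/2$. In the latter case an alarm forces $|\rho_{\widehat a}(y^\circ)|\le|\rho_{\widehat a}(\delta)|$. By (6) and Lemma 2, $\|U\|_{L^8}\le C\tau$.

Let $\mathcal G$ be the event that all of the following hold:

- $\zeta_a\le\tau$ for every $a\in W'$;
- at most one reading of $W'$ is poisoned;
- $\sum_{a\notin W'}e^{-c(j(a)-J)}|\delta_a|\le\varepsilon$.

Lemma 2, a union bound and Markov's inequality give $\mathbb P(\mathcal G^c)\le CJ^2\varepsilon^2$. By Hölder's inequality, $\mathcal G^c$ contributes at most $C\tau^2\mathbb P(\mathcal G^c)^{3/4}=o(\varepsilon)$.

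On $\mathcal G$, clean readings in $W'$ have $\delta_a=0$. Readings outside $W'$ change $\Gamma$ and each tested residual by $O(\varepsilon)$. There are three cases.

*Case 1: no reading of $W'$ is poisoned.* Without an alarm, $|U|\le C\varepsilon$. An alarm requires $\nu>\kappa-1$, which has probability at most $\varepsilon^{1+\beta/2-o(1)}$, and then $|U|\le C(1+\nu)$. Since $\nu$ and $e$ have Gaussian tails, this case contributes $O(\varepsilon)$.

*Case 2: one reading of $W'$ is poisoned and $\nu>\sqrt\kappa$.* Here $|U|\le C(\tau+\nu)$. The coins are independent of $(\nu,e)$, so the contribution is at most
$$C\varepsilon J\,\mathbb E\big[(\tau+\nu+|e|)^2;\ \nu>\sqrt\kappa\big]=o(\varepsilon),$$
because $\mathbb P(\nu>\sqrt\kappa)\le CJe^{-\kappa/4}$.

*Case 3: only $b\in W'$ is poisoned and $\nu\le\sqrt\kappa$.* We claim that
$$|U|\le\sqrt{\lambda_b}\,(\kappa+2\sqrt\kappa)+C\varepsilon.\tag{8}$$
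If $b\notin W$, then $|U|\le C\Gamma\le C\varepsilon$. If $b\in W$, put $r=|\Omega_{bb}^{1/2}\delta_b|$. By (b),
$$\big||\rho_b(\widetilde y)|-r\big|\le2\sqrt\kappa,\qquad|\rho_a(\widetilde y)|\le(1-c)r+2\sqrt\kappa\quad(a\in W,\ a\ne b).$$
Without an alarm, $r\le\kappa+2\sqrt\kappa$, and (c) gives (8). With an alarm, $r\ge\kappa-2\sqrt\kappa$, so $\widehat a=b$ for small $\varepsilon$. The correction then cancels $G_b\delta_b$ exactly and leaves $|U|\le\sqrt{\lambda_b\kappa}+C\varepsilon$. This proves (8).

Each $b$ is poisoned with probability $\varepsilon$, independently of $e$, and $\sum_b\sqrt{\lambda_b}\le C$. Adding the three cases gives
$$\Delta_T\le(1+o(1))\,\varepsilon\kappa^2\sum_b\lambda_b+O(\varepsilon\kappa).$$
Letting $\beta\downarrow0$ in the two bounds proves Result 5. ∎
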